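# Sharp Error Floors and Provable Acceleration for Adjacent Leader Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns decentralized optimizers in which each worker is drawn toward its best neighbor. We analyze Adjacent Leader Decentralized SGD (AL-DSGD) of He, Wang and Choromanska, leaving its update unchanged. Its published guarantee is an $O(\sqrt{m/K})$ bound on the mean squared gradient for $m$ workers and $K$ iterations, under a spectral hypothesis that we show is never satisfied. We replace it by a theorem that allows arbitrary adaptive leaders and needs neither Lipschitz losses nor bounded distances to the leaders. The theorem gives the optimal $1/\sqrt{mK}$ leading term plus an explicit error floor, which we match by a lower bound. In the worst case, linear speedup survives precisely up to leader weights of order $K^{-1/4}$.

We then allow every fixed leader weight. For exact gradients, we determine the worst-case floor on every fixed network, including its constant. For a shared objective with exact loss comparisons, there is no floor. If the gradient noise is also nondegenerate, the expected gradient norm decays as $K^{-1/2}$, whereas D-PSGD and MATCHA with constant step sizes can guarantee only $K^{-1/4}$.

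## 1 Introduction

Decentralized stochastic gradient descent trains a model without a parameter server, by alternating local gradient steps with averaging among neighbors. D-PSGD [2] averages over a fixed graph, and MATCHA [3] over randomly activated links. Both have mean squared gradient $O(1/\sqrt{mK})$ for large $K$. This *linear speedup* is optimal for $mK$ stochastic gradients of bounded variance [13]. Koloskova et al. [4] treat changing topologies, and Takezawa et al. [5] refine the lower-order noise term for a fixed matrix. These analyses use doubly stochastic weights that do not depend on the iterates. Methods for row-stochastic weights, such as [8, 9], add a correction for the uneven averaging.

AL-DSGD [1] gives extra weight to the neighbor with the lowest training loss and to the neighbor with the largest degree. Its weights are row-stochastic, depend on the iterates, and are not corrected. The convergence theorem in [1] does not cover this situation, for reasons given in Section 3.

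The closest applicable tools come from Byzantine-robust optimization. Wu, Chen and Ling [6] analyze aggregation rules that deviate from a fixed average by a relative amount $\epsilon$. Their error carries a factor $m\epsilon^2$, further amplified by the consensus error. Gaucher, Dieuleveut and Hendrikx [7] control such deviations by differences along edges, and bound the resulting drift of the mean by the variance of the models.

***What does this paper add?*** We use the edge estimate of [7], but charge the drift to the energy that averaging dissipates over the whole run. For a spectral gap $p$, this saves a factor $1/p$ over charging it to the variance. On bounded-degree networks, leaders of strength $\epsilon$ then contribute a floor of order $\epsilon^2(\sigma^2+\zeta^2/p)$, where $\sigma^2$ measures noise and $\zeta^2$ measures heterogeneity (Theorem 3). The training-loss rule itself attains this floor (Theorem 5). For exact gradients we also find the floor on every fixed network at every leader weight (Theorem 6).

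***Can leaders provably help?*** Teng et al. [10] observed that a pull toward a better point adds a favorable term to the descent inequality. Cho, Wang and Joshi [11] found a trade-off between speed and bias for loss-based client selection. We bound the favorable term from below: gradient noise keeps separating the losses of neighbors, and the leader step converts that separation into progress. This is the mechanism of comparison-based random search [12], and we show that it operates inside AL-DSGD. For a shared objective with exact comparisons, it improves the exponent of convergence (Theorem 7 and Proposition 8).

Section 2 fixes notation, Section 3 examines the existing guarantee, and Section 4 recalls the method. Section 5 gives the main theorem and its lower bound. Section 6 treats arbitrary fixed weights, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

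### 2.1 Distributed Optimization Framework

There are $m\ge2$ workers, and the objective is
$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\ell(x;\xi),\qquad x\in\mathbb R^d.$$
At iteration $k$, worker $i$ holds $x_{k,i}$ and computes a stochastic gradient $g_{k,i}$ there from a fresh sample. These vectors are the rows of $X_k$ and $G_k$. As in the theorem of [1], all workers start at one point $x_0$.

Matrix norms are Frobenius norms, except for the spectral norm $\|\cdot\|_2$. We write $\Pi=I-\mathbf 1\mathbf 1^\top/m$, $Z_k=\Pi X_k$, and
$$\bar x_k=\frac1m\sum_ix_{k,i},\qquad \Delta=F(x_0)-\inf F,\qquad \mathrm{Err}_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\bar x_k)\|^2.$$

### 2.2 Decentralized SGD on Dynamic Graphs

Iteration $k$ uses an undirected, possibly random graph with Laplacian $\mathcal L_k$ and weight matrix $W^{(k)}=I-\alpha\mathcal L_k$. We take $\alpha>0$ small enough that $\alpha$ times every degree is at most $1/2$. Then $0\preceq W^{(k)}\preceq I$, and the self-weights $w_{k,i}=W^{(k)}_{ii}$ lie in $[1/2,1]$.

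The graph and the $m$ samples of an iteration are mutually independent and independent of the past. We write $\mathbb E_k$ for expectation given the history before iteration $k$. The law of the graph may change with $k$. This includes fixed graphs, MATCHA, and the rotating graphs of [1].

## 3 Motivations

### 3.1 The Existing Guarantee: Overview

The convergence theorem of [1, Section 5.2] assumes Lipschitz losses, bounded distances to the leaders, and i.i.d. mixing matrices $\widetilde W^{(k)}$. With a pulling coefficient $\sqrt{m/K}$, it asserts a bound of order $\sqrt{m/K}$.

It also assumes $\|\mathbb E[\widetilde W^{(k)}\widetilde W^{(k)\top}]\|_2<1$. However, these matrices are left stochastic, so $\mathbf 1^\top\widetilde W^{(k)}=\mathbf 1^\top$ and
$$\mathbf 1^\top\mathbb E\big[\widetilde W^{(k)}\widetilde W^{(k)\top}\big]\mathbf 1=m.$$
The norm is therefore always at least one.

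### 3.2 Leaders Move the Average

Removing this hypothesis does not repair the theorem. Its proof treats mixing as if it preserved $\bar x_k$, but a worker with several followers gains weight. Neighboring models differ by an amount proportional to the step size. A fixed leader weight thus moves $\bar x_k$ at the same order as the gradient does. Our results measure this motion, both when it harms convergence and when it helps.

## 4 The Method

At each iteration, worker $i$ selects two models from its closed neighborhood in the current graph: a loss leader $x^N_{k,i}$ and a degree leader $x^\tau_{k,i}$. Unless we specify a rule, both choices may depend arbitrarily on the history, the current graph and the current samples. The coefficients below are nonnegative, with $\lambda=\lambda_N+\lambda_\tau$ and $\omega=\omega_N+\omega_\tau<1$.

***The Corrective Force.*** With learning rate $\gamma>0$,
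$$x_{k+\frac12,i}=x_{k,i}-\gamma g_{k,i}-\gamma\lambda_N(x_{k,i}-x^N_{k,i})-\gamma\lambda_\tau(x_{k,i}-x^\tau_{k,i}).$$

***The Averaging Step.***
$$x_{k+1,i}=(1-\omega)\Big(w_{k,i}x_{k+\frac12,i}+\sum_{j\ne i}W^{(k)}_{ij}x_{k,j}\Big)+\omega_Nx^N_{k,i}+\omega_\tau x^\tau_{k,i}.$$

***The Parameters.*** Put
$$\eta=(1-\omega)\gamma,\qquad a=(1-\omega)\alpha,\qquad \epsilon=\omega+\eta\lambda,\qquad \theta=\epsilon\sqrt{2/a}.$$
As in [1], each graph is connected in expectation. Specifically, we fix $p>0$ with
$$a\,\mathbb E\mathcal L_k\succeq p\,\Pi\quad\text{for all }k.\tag{1}$$
Necessarily $p\le1-\omega$.

## 5 Theoretical Analysis

### 5.1 Averaged weight matrix

Let $M_k=I-a\mathcal L_k$ and $D_k=\operatorname{diag}(w_k)$, and let $U_k$ have rows
$$u_{k,i}=(\omega_N+\eta w_{k,i}\lambda_N)(x^N_{k,i}-x_{k,i})+(\omega_\tau+\eta w_{k,i}\lambda_\tau)(x^\tau_{k,i}-x_{k,i}).$$
The update becomes
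$$X_{k+1}=M_kX_k+U_k-\eta D_kG_k=P_kX_k-\eta D_kG_k,\tag{2}$$
where $P_k$ collects the coefficients of the models. Its rows sum to one.

Define the energy $\mathcal E_k=a\sum_{\{i,j\}}\|x_{k,i}-x_{k,j}\|^2$, summed over the current edges. Then
$$\|U_k\|^2\le\theta^2\mathcal E_k,\qquad \|M_kZ_k\|^2\le\|Z_k\|^2-\mathcal E_k,\qquad \mathbb E_k\mathcal E_k\ge p\|Z_k\|^2.\tag{3}$$
The first inequality holds because each kind of leader uses an edge at most twice. The second follows from $M_k^2\preceq M_k$, and the third from (1).

**Theorem 1.**

1. If $\theta\le\sqrt p/5$, then $\mathbb E_k\|\Pi P_kX_k\|^2\le(1-p/2)\|Z_k\|^2$ for every leader rule.
2. Consider the ring with $m=8n+2$ workers, $n\ge1$, and $p=4a\sin^2(\pi/m)$. Let $\lambda=0$ and $\omega_N=\omega_\tau\le a$. For some fixed choice of leaders, $P_k$ has a nonconstant eigenvector with eigenvalue at least $1-14p\,2^{-\theta/(8\sqrt p)}$.

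Part 1 adapts the contraction argument of [7]. Part 2 shows that the threshold $\theta\asymp\sqrt p$ is sharp, since mixing can slow down exponentially beyond it. On a ring with constant $\alpha$, the threshold permits $\omega$ of order $1/m$. The estimates in [1] require $\omega=O(p/\sqrt m)=O(m^{-5/2})$.

### 5.2 Convergence guarantee

**Assumption 2.** The function $F$ is bounded below, and:

1. Each $\nabla F_i$ is $L$-Lipschitz.
2. $\mathbb E_kg_{k,i}=\nabla F_i(x_{k,i})$ and $\mathbb E_k\|g_{k,i}-\nabla F_i(x_{k,i})\|^2\le\sigma^2$.
3. $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

AL-DSGD multiplies each gradient by a self-weight. We measure the imbalance of these weights by
$$\chi^2=\sup_k\frac1m\|\Pi\,\mathbb Ew_k\|^2,\qquad \kappa=\sup_k\big\|\mathbb E[\Pi w_kw_k^\top\Pi]\big\|_2.$$
Both vanish when the self-weights are equal, which the proof in [1] assumes.

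**Theorem 3 (main theorem).** Under Assumption 2, let $\theta\le\sqrt p/80$ and $\eta L\le p/80$. For every leader rule and every $K\ge1$,
$$\mathrm{Err}_K\le\frac{8\Delta}{\eta K}+\frac{8L\eta(\sigma^2+3\kappa\zeta^2)}{m}+24\chi^2\zeta^2+256\Big(\theta^2+\frac{\eta^2L^2}{p}\Big)\Big(\sigma^2+\frac{6\zeta^2}{p}\Big).$$

Substituting a tuned step size gives the following rate.

**Corollary 4.** Suppose also that the self-weights are equal or that $\zeta=0$. Put $V=\sigma^2+\zeta^2/p$ and
$$\eta=\min\Big\{\sqrt{\frac{m\Delta}{L\sigma^2K}},\ \Big(\frac{p\Delta}{L^2VK}\Big)^{1/3},\ \frac p{80L}\Big\}.$$
If $\theta\le\sqrt p/80$, then, with a universal constant,
$$\mathrm{Err}_K=O\bigg(\sqrt{\frac{L\Delta\sigma^2}{mK}}+\Big(\frac{L^2\Delta^2V}{pK^2}\Big)^{1/3}+\frac{L\Delta}{pK}+\theta^2V\bigg).$$

The first three terms are the rate of [4] for decentralized SGD without leaders. Linear speedup therefore holds for large $K$ whenever
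$$\theta^2V=O\Big(\sqrt{L\Delta\sigma^2/(mK)}\Big).\tag{4}$$
With the other parameters fixed, $\omega$ may be of order $K^{-1/4}$ and $\lambda$ may *grow* like $K^{1/4}$. In [1], $\lambda$ decays like $K^{-1/2}$.

### 5.3 Matching lower bound

**Theorem 5.** Consider a ring with an even number $m\ge4$ of workers, any $\alpha\le1/4$, and $p=4a\sin^2(\pi/m)$. Let $\omega_N=\omega_\tau$ and $\lambda_N=\lambda_\tau$. Let $\theta$ and $\eta$ satisfy the conditions of Theorem 3, and let $K\ge8/(\eta L)$. Select loss leaders by the lowest sampled training loss, and resolve degree ties in favor of the worker itself.

For all $\sigma,\zeta\ge0$, there is a one-dimensional problem satisfying Assumption 2 for which
$$\mathrm{Err}_K\ge c\,\theta^2\big(\sigma^2+\zeta^2/p\big),$$
where $c>0$ is universal. Its losses are convex and Lipschitz, its iterates are bounded, and $x_0=0$ minimizes $F$.

Thus the leader term in Theorem 3 is optimal up to a universal constant, and (4) is necessary. The examples also satisfy the additional regularity assumptions of [1]. The conclusion stated there fails for arbitrarily small fixed $\omega>0$.

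## 6 Results for Arbitrary Fixed Weights

In this section $\omega\in[0,1)$ is unrestricted and $\gamma\lambda\le1/2$. The letter $C$ denotes constants that depend only on $m$ and $p$.

### 6.1 The exact floor on every network

Fix a connected graph, with self-weights $w_i$, and fix the degree leaders. Given a ranking $\prec$ of the workers, let each worker take the first member of its closed neighborhood as its loss leader. Let $\pi_\prec$ be the stationary distribution of the resulting matrix $P_k$. Define
$$q_{\prec,i}=\frac{\pi_{\prec,i}w_i}{\sum_j\pi_{\prec,j}w_j},\qquad \chi_*=\max_\prec\sqrt m\,\|q_\prec-\mathbf 1/m\|.$$

**Theorem 6.** Let Assumption 2 hold with $\sigma=0$, and let $\eta L\le1/C$. For every sequence of loss leaders,
$$\min_{k<K}\|\nabla F(\bar x_k)\|^2\le\chi_*^2\zeta^2+C\Big(\frac{\Delta}{\eta K}+L\eta\zeta^2\Big).$$
The same bound holds for $(\min_iw_i/\max_iw_i)\,\mathrm{Err}_K$. Conversely, there is a quadratic problem satisfying Assumption 2 on which the training-loss rule gives $\|\nabla F(\bar x_k)\|\ge(\chi_*-CL\eta)\zeta$ for all $k$.

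It is known that a fixed row-stochastic matrix reweights the objective (see [6]). Theorem 6 shows that no adaptive rule has a higher floor than the worst fixed ranking, even for nonconvex losses. Its proof uses average-reward control of stationary distributions, as in PageRank optimization [15].

### 6.2 Acceleration

Suppose now that all workers share the objective and compare its exact values. Let $\sigma_0\ge0$ satisfy
$$\mathbb E_k\big|\langle\nabla F(x_{k,i}),\,g_{k,i}-\nabla F(x_{k,i})\rangle\big|\ge\sigma_0\|\nabla F(x_{k,i})\|.\tag{5}$$
The value $\sigma_0=0$ is always valid. Isotropic Gaussian noise of total variance $\sigma^2$ has $\sigma_0=\sigma\sqrt{2/(\pi d)}$. Put $\nu=\inf_{k,i}(1-\mathbb Ew_{k,i})$, which is at least $p/2$ by (1).

**Theorem 7.** Let Assumption 2 and (5) hold, with $F_i=F$. Suppose each loss leader minimizes $F$ over the closed neighborhood, with ties resolved by index. Suppose the degree leaders depend only on $k$ and the current graph. If $\eta L\le1/C$, then
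$$\frac1{mK}\sum_{k<K}\sum_i\mathbb E\Big[\|\nabla F(x_{k,i})\|^2+\omega_N\nu\sigma_0\|\nabla F(x_{k,i})\|\Big]\le C\Big(\frac\Delta{\eta K}+L\eta\sigma^2\Big).\tag{6}$$
In particular, $\eta\asymp K^{-1/2}$ gives $\mathrm{Err}_K=O(K^{-1/2})$. If also $\omega_N\sigma_0>0$, then
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar x_k)\|=O(K^{-1/2}).$$

If every worker is its own degree leader, $\theta\le\sqrt p/10$ and $\epsilon\le a$, then (6) holds for $\eta L\le p/600$ with right-hand side $4\Delta/(\eta K)+400L\eta\sigma^2$.

The last displayed rate concerns the gradient norm itself, and has the order of the standard guarantee for noiseless gradient descent. The leaderless methods cannot achieve it.

**Proposition 8.** Suppose a method queries gradients at its local models and satisfies $\bar x_{k+1}=\bar x_k-\frac\eta m\sum_ig_{k,i}$, as D-PSGD and MATCHA do. For all $\eta,L,\Delta,\sigma>0$ and $K\ge2$, there is a shared one-dimensional quadratic with Gaussian noise, satisfying Assumption 2 and (5) with $\sigma_0=\sigma\sqrt{2/\pi}$, such that
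$$\frac1K\sum_{k<K}\mathbb E|F'(\bar x_k)|\ge c\min\Big\{\sqrt{L\Delta},\ \Big(\frac{L\Delta\sigma^2}{mK}\Big)^{1/4}\Big\}$$
for a universal $c>0$.

Exact loss values are additional information, with which derivative-free search also reaches the order $K^{-1/2}$ [12]. They cannot in general be replaced by sampled losses in Theorem 7, because the first example in Appendix C has identical data distributions and a positive floor. The lower bound of [13] does not impose (5), so it does not conflict with Theorem 7.

## 7 Conclusions

We have replaced the convergence theorem for AL-DSGD by a bound with an optimal leading term and an optimal leader floor. We have also identified the exact noiseless floor on every fixed network, and a setting in which leaders improve the convergence exponent.

Two questions remain. We do not determine the sharp floor for noisy gradients and arbitrary leaders above the threshold $\theta\asymp\sqrt p$. Also, apart from the explicit case of Theorem 7, our constants $C$ are as large as $(m/p)^{O(m)}$.

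## Appendix A. Proof for Theorem 1

**Part 1.** Write $\bar{\mathcal E}=\mathbb E_k\mathcal E_k$. By (3) and Jensen's inequality,
$$\begin{aligned}\mathbb E_k\|M_kZ_k+\Pi U_k\|^2&\le\|Z_k\|^2-\bar{\mathcal E}+2\theta\|Z_k\|\sqrt{\bar{\mathcal E}}+\theta^2\bar{\mathcal E}\\&\le\|Z_k\|^2-(1-2\theta/\sqrt p-\theta^2)\bar{\mathcal E}.\end{aligned}$$
The last factor in parentheses is at least $1/2$, and $\bar{\mathcal E}\ge p\|Z_k\|^2$.

**Part 2.** Choose two antipodal hubs, and let $j(i)\in\{0,\dots,2n\}$ be the distance from $i$ to the nearer one. Each hub is its own loss leader. Every other worker follows the neighbor closer to its hub. Every worker is its own degree leader.

With $r=1+\omega_N/a$, the resulting matrix $P$ is reversible for $\pi_i\propto r^{-j(i)}$. Put $f_i=\pm\min\{1,2-j(i)/n\}$, with the sign determined by the nearer hub. Then $\pi^\top f=0$, and
$$\langle f,(I-P)f\rangle_\pi=\frac a{n^2}\,\pi(n\le j\le2n-1),\qquad \langle f,f\rangle_\pi\ge\pi(1\le j\le n).$$
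There are four workers at each positive distance, so the Rayleigh quotient is at most $an^{-2}r^{1-n}$.

From $p\ge16a/m^2$ and $m\le10n$, we get $a/n^2\le7p$ and $n\omega_N/a\ge\theta/(8\sqrt p)$. Since $2^{\omega_N/a}\le r\le2$, the quotient is at most $14p\,2^{-\theta/(8\sqrt p)}$. The variational characterization of the second eigenvalue gives the claim. ∎

## Appendix B. Proof for Theorem 3

All iterates have finite second moments, by induction. Let $H_k$ have rows $\nabla F_i(x_{k,i})$, and put
$$e=\frac1{mK}\sum_{k<K}\mathbb E\mathcal E_k,\qquad z=\frac1{mK}\sum_{k<K}\mathbb E\|Z_k\|^2,\qquad h=\frac1{mK}\sum_{k<K}\mathbb E\|H_k\|^2.$$
By (3), $z\le e/p$.

**Lemma 9.** If $\theta\le\sqrt p/10$, then $e\le12\eta^2h/p+4\eta^2\sigma^2$.

*Proof.* Equations (2) and (3) give
$$\|Z_{k+1}\|^2\le\|Z_k\|^2-\mathcal E_k+2\langle M_kZ_k,U_k-\eta D_kG_k\rangle+2\theta^2\mathcal E_k+2\eta^2\|G_k\|^2.$$
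In expectation, $G_k$ may be replaced by $H_k$ in the inner product, because $M_k$ and $D_k$ are independent of the samples. Sum over $k$, use $Z_0=0$, and apply Cauchy–Schwarz:
$$e\le(2\theta/\sqrt p+2\theta^2)e+2\eta\sqrt{eh/p}+2\eta^2(h+\sigma^2).$$
The first term is at most $e/4$, and the second is at most $e/4+4\eta^2h/p$. Rearrange and use $p\le1$. ∎

Write $g=\mathrm{Err}_K$. Smoothness gives $h\le2L^2z+2(g+\zeta^2)$. Since $24\eta^2L^2/p^2\le1/2$, Lemma 9 implies
$$e\le48\eta^2(g+\zeta^2)/p+8\eta^2\sigma^2.\tag{7}$$

The mean satisfies $\bar x_{k+1}=\bar x_k+\bar u_k-\eta v_k$, where $\bar u_k=\frac1m\sum_iu_{k,i}$ and $v_k=\frac1m\sum_iw_{k,i}g_{k,i}$. By (3), $\|\bar u_k\|^2\le\theta^2\mathcal E_k/m$.

Let $B_k$ have rows $\nabla F_i(\bar x_k)-\nabla F(\bar x_k)$, so that $B_k=\Pi B_k$ and $\|B_k\|^2\le m\zeta^2$. With $\bar w_k=\frac1m\sum_iw_{k,i}\in[1/2,1]$,
$$\begin{aligned}v_k={}&\bar w_k\nabla F(\bar x_k)+\frac1mB_k^\top\Pi w_k+\frac1m\sum_iw_{k,i}\big(\nabla F_i(x_{k,i})-\nabla F_i(\bar x_k)\big)\\&+\frac1m\sum_iw_{k,i}\big(g_{k,i}-\nabla F_i(x_{k,i})\big).\end{aligned}$$
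The second term has conditional mean of norm at most $\chi\zeta$ and conditional second moment at most $\kappa\zeta^2/m$. The third has norm at most $L\|Z_k\|/\sqrt m$. Given the history and the graph, the fourth has mean zero and second moment at most $\sigma^2/m$. Hence
$$\frac1K\sum_{k<K}\mathbb E\|v_k\|^2\le\frac{\sigma^2+3\kappa\zeta^2}m+3g+3L^2z.$$

By smoothness,
$$F(\bar x_{k+1})\le F(\bar x_k)+\langle\nabla F(\bar x_k),\bar u_k-\eta v_k\rangle+L\|\bar u_k\|^2+L\eta^2\|v_k\|^2.$$
Take conditional expectations and divide by $\eta$. Apply $st\le s^2/12+3t^2$, with $s=\|\nabla F(\bar x_k)\|$, to $\bar u_k/\eta$ and to the conditional means of the second and third terms of $v_k$. Summing over $k$ and writing $\delta=\theta^2+\eta^2L^2/p$, we obtain
$$\frac g4\le\frac\Delta{\eta K}+3\chi^2\zeta^2+\frac{L\eta(\sigma^2+3\kappa\zeta^2)}m+3L\eta g+\frac{4\delta e}{\eta^2}.$$

By (7), the last term is at most $192\delta g/p+32\delta(\sigma^2+6\zeta^2/p)$. The hypotheses give $3L\eta+192\delta/p\le3/80+3/50<1/8$. Move these multiples of $g$ to the left and multiply by $8$. ∎

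## Appendix C. Proof for Theorem 5

We construct one example for the noise term and one for the heterogeneity term. The worse of the two proves the theorem. We may assume $\theta>0$, and we omit an example if its parameter $\sigma$ or $\zeta$ is zero.

Index the workers modulo $m$. Put $w=1-2\alpha$, $t=w\eta L$ and $\epsilon_0=\omega_N+\eta w\lambda_N\in[\epsilon/4,\epsilon/2]$. Since $p\le2a$, the hypotheses give
$$t\le p/80\le a/40,\qquad \epsilon_0\le\min\{a/80,\sqrt{ap}\}.$$

Both examples use losses $\frac L2(x-s)^2+\text{offset}$, with $|s|\le R$ and $\sum_i\mathbb Es_{k,i}=0$. The update is
$$x_{k+1,i}=x_{k,i}+a(x_{k,i-1}+x_{k,i+1}-2x_{k,i})+\epsilon_0(x^N_{k,i}-x_{k,i})+t(s_{k,i}-x_{k,i}).\tag{8}$$
This is a convex combination, so all iterates stay in $[-R,R]$. On that interval $F'(x)=Lx$, and the quadratic part of each loss lies in $[0,2LR^2]$. Outside it, continue each loss along its tangent lines to make it Lipschitz.

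Put $\delta_k=\mathbb E\bar u_k$. We will show that $\delta_k\ge0$ in both examples. Let $N=\lfloor(K-1)/2\rfloor$ and $S=\sum_{k=0}^N\delta_k$. Then $N\ge K/4$ and $tN\ge1$. Since $\mathbb E\bar x_{k+1}=(1-t)\mathbb E\bar x_k+\delta_k$,
$$\sqrt{\mathrm{Err}_K}\ge\frac LK\sum_{k<K}\mathbb E\bar x_k\ge\frac{L\,(1-(1-t)^N)}{tK}\,S\ge\frac{LS}{8tN}.\tag{9}$$

**(1) Noise.** Let $R=\sigma/L$, and let the $s_{k,i}$ be independent and uniform on $\{-R,R\}$. The offset is $3LR^2$ when $s=-R$ and zero otherwise. The gradient variance is $\sigma^2$, and all workers have the same objective.

In each neighborhood, the leader is the largest model among the workers that drew $R$. If none drew $R$, it is the smallest model. Three models $y_1\ge y_2\ge y_3$ are thus selected with probabilities $1/2,1/4,1/4$. The expected leader exceeds their mean by
$$\frac{2y_1-y_2-y_3}{12}\ge\frac{y_1-y_3}{12}.$$
Let $r_k$ be the expected range of the models in a closed neighborhood, averaged over workers. The neighborhood means average to $\bar x_k$, so $\delta_k\ge\epsilon_0r_k/12$.

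Put $d_{k,i}=x_{k,i+1}-x_{k,i}$. By (8),
$$\frac1m\sum_i\mathbb E\big|d_{k+1,i}-d_{k,i}-t(s_{k,i+1}-s_{k,i})\big|\le(4a+2\epsilon_0+t)r_k\le5ar_k.$$
By Hölder's inequality, a sum $Y$ of $n$ independent uniform signs satisfies $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{n/3}$. Telescoping over $T=\lceil1/a\rceil$ iterations therefore gives
$$tR\sqrt{2T/3}\le r_k+r_{k+T}+5a\sum_{j=k}^{k+T-1}r_j.$$

Sum over $0\le k\le N-T$. Since $N\ge40/a\ge2T$ and $2+5aT\le9$, we get $\sum_{k\le N}r_k\ge cNtR/\sqrt a$. Equation (9) now gives $\sqrt{\mathrm{Err}_K}\ge c\theta\sigma$.

**(2) Heterogeneity.** Let $R=\zeta/L$, $v_i=\cos(2\pi i/m)$ and $s_{k,i}=Rv_i$. The offset of worker $i$ is $3LR^2$ times its distance to worker $0$. Gradients are exact, and their heterogeneity is $\zeta^2/2$. Worker $0$ follows itself, and every other worker follows a neighbor closer to $0$. By induction, $x_{k,i}=x_{k,-i}$.

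Let $n=m/2$ and $y_{k,j}=x_{k,j-1}-x_{k,j}$ for $1\le j\le n$. For $1<j<n$, equation (8) gives
$$y_{k+1,j}=(1-t-2a-\epsilon_0)y_{k,j}+(a+\epsilon_0)y_{k,j-1}+ay_{k,j+1}+tR(v_{j-1}-v_j).$$
For $j=1$ and $j=n$, the out-of-range term is absent and the first coefficient is $1-t-3a-\epsilon_0$. All coefficients and forcing terms are nonnegative, so $y_{k,j}\ge0$. It follows that $u_{k,i}\ge0$ and $m\delta_k\ge\epsilon_0(x_{k,0}-x_{k,n})$.

Put $A_k=\frac1m\sum_iv_ix_{k,i}$. Because $\sum_iv_i=0$ and $|v_i|\le1$, we have $A_k\le x_{k,0}-x_{k,n}\le m\delta_k/\epsilon_0$. On the other hand, with $p'=p+t\le1$, equation (8) gives
$$A_{k+1}\ge(1-p')A_k+tR/2-\delta_k.$$
Solving this recursion from $A_0=0$ and using $1/p'\le N/2$,
$$\frac{mS}{\epsilon_0}\ge\sum_{k\le N}A_k\ge\frac{tR}{2p'}\Big(N+1-\frac1{p'}\Big)-\frac S{p'}\ge\frac{tRN}{4p'}-\frac S{p'}.$$

Since $p\le40a/m^2$, we have $p'm\le13\sqrt{ap}$. Hence $S\ge\epsilon_0tRN/(56\sqrt{ap})$, and (9) gives $\sqrt{\mathrm{Err}_K}\ge c\theta\zeta/\sqrt p$. ∎

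## Appendix D. Two Lemmas for Arbitrary Weights

Assume $\gamma\lambda\le1/2$. Then $P_k$ is row-stochastic. Its diagonal entries are at least $(1-\omega)/4$, and its entries on current edges are at least $a\ge p/m$. All these entries are therefore at least $p/(2m)$. Put
$$\beta=\big(p/(2m)\big)^{m-1},\qquad \varrho_k=\max_{i,j}\|x_{k,i}-x_{k,j}\|.$$

**Lemma 10.**

(a) For every $k$ and $j$ there is an event of probability at least $\beta$, determined by the graphs of iterations $k,\dots,k+m-2$, with the following property. On this event, for any choice of leaders, every entry in column $j$ of $P_{k+m-2}\cdots P_k$ is at least $\beta$.

(b) There are numbers $\tau_l\ge0$ with $\sum_l\tau_l\le C$ such that
$$(\mathbb E\varrho_k^2)^{1/2}\le\eta\sum_{t<k}\tau_{k-1-t}(\mathbb E\|G_t\|^2)^{1/2}.$$
In particular, $\sum_{k<K}\mathbb E\varrho_k^2\le C\eta^2\sum_{k<K}\mathbb E\|G_k\|^2$ for every $K$.

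*Proof.* (a) Apply (1) to the indicator of a nonempty proper set $S$. The expected number of edges leaving $S$ is at least $p|S|(m-|S|)/m$. Some pair across the cut is thus present with probability at least $p/m$.

Starting from $\{j\}$, choose one such pair at each of $m-1$ iterations and add its new endpoint to the set. These choices are deterministic, and all the chosen edges are present with probability at least $\beta$. In that case the entry bounds above give the claim.

(b) A stochastic matrix with a column bounded below by $\beta$ contracts diameters by the factor $1-\beta$. We have
$$X_k=\mathbf 1x_0^\top-\eta\sum_{t<k}P_{k-1}\cdots P_{t+1}D_tG_t.$$
Split the iterations $t+1,\dots,k-1$ into blocks of length $m-1$. Summand $t$ has diameter at most $2(1-\beta)^B\|G_t\|$, where $B$ counts the complete blocks on which the event in (a), with $j=1$, occurs. These events are independent of each other and of $G_t$.

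Minkowski's inequality gives the first claim with $\tau_l=2(1-\beta^2)^{\lfloor l/(m-1)\rfloor/2}$. Cauchy–Schwarz gives the second. ∎

**Lemma 11.** Let $f_{k,i}=F(x_{k,i})$. Then
$$f_{k+1,i}=(P_kf_k)_i-\eta w_{k,i}\langle\nabla F(x_{k,i}),g_{k,i}\rangle+R_{k,i},$$
where
$$|R_{k,i}|\le\frac{3L}2\sum_j(P_k)_{ij}\|x_{k,j}-x_{k,i}\|^2+L\eta^2\|g_{k,i}\|^2.$$

*Proof.* Expand $F(x_{k+1,i})$ and each $F(x_{k,j})$ to first order at $x_{k,i}$. Each remainder is at most $L/2$ times the squared displacement. By Jensen's inequality,
$$\|x_{k+1,i}-x_{k,i}\|^2\le2\sum_j(P_k)_{ij}\|x_{k,j}-x_{k,i}\|^2+2\eta^2\|g_{k,i}\|^2.$$
Adding the remainders gives the bound. ∎

## Appendix E. Proof for Theorem 6

**(1) An optimality equation.** Let $\mathcal P$ be the finite set of mixing matrices obtained from all choices of loss leaders. Each is irreducible, and its rows can be chosen independently. Define $(\mathcal Th)_i=\max_{P\in\mathcal P}(Ph)_i$.

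For a finite Markov decision process in which every stationary policy is irreducible, the average-reward optimality equation has a solution [14, Section 8.4]. Here this means that for each $b\in\mathbb R^m$ there are $v(b)\in\mathbb R$ and $h(b)\in\mathbb R^m$ with
$$v(b)\mathbf 1+h(b)=b+\mathcal Th(b).\tag{10}$$
Normalize $\min_ih_i(b)=0$. The maximum in (10) is attained by ranking the workers in decreasing order of $h(b)$. Multiplying (10) by the corresponding stationary distribution gives $v(b)=\pi_\prec^\top b$ for that ranking.

The map $h$ is Lipschitz. Indeed, $y=h(b)-h(b')$ satisfies
$$y=\widetilde Py+b-b'-(v(b)-v(b'))\mathbf 1,$$
where each row of $\widetilde P$ is a convex combination of the two maximizing rows. All entries of $\widetilde P^{m-1}$ are at least $\beta$. Iterating $m-1$ times and writing $\operatorname{osc}=\max-\min$, we get $\beta\operatorname{osc}(y)\le(m-1)\operatorname{osc}(b-b')$. The normalization gives $\min y\le0\le\max y$, so
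$$\|h(b)-h(b')\|_\infty\le C\|b-b'\|_\infty.\tag{11}$$

**(2) Upper bound.** Fix any sequence of leaders. Put $\phi_k=\|\nabla F(\bar x_k)\|$ and $T_k=\varrho_k^2+\eta^2(\phi_k^2+\zeta^2)$. We have $\|G_k\|^2\le2m(\phi_k^2+\zeta^2+L^2\varrho_k^2)$. For $\eta L\le1/C$, Lemma 10 therefore gives
$$\sum_{k<K}T_k\le C\eta^2\sum_{k<K}(\phi_k^2+\zeta^2).\tag{12}$$

Let $\psi_i(x)=-w_i\langle\nabla F(x),\nabla F_i(x)\rangle$ and $b_k=\psi(\bar x_k)$. The points $x_{k,i}$ and $\bar x_{k+1}$ lie within $C\sqrt{T_k}$ of $\bar x_k$. At any such point $x$, smoothness gives
$$\eta|\psi_i(x)-b_{k,i}|\le C\eta L\sqrt{T_k(\phi_k^2+\zeta^2)}+C\eta L^2T_k\le CLT_k.$$
Together with Lemma 11, this yields
$$f_{k+1}\le P_kf_k+\eta b_k+CLT_k\mathbf 1,\qquad \eta\|b_{k+1}-b_k\|_\infty\le CLT_k.$$

Define $\Phi_k=\max_i\{f_{k,i}-\eta h_i(b_k)\}$. Since $f_k\le\Phi_k\mathbf 1+\eta h(b_k)$, equations (10) and (11) imply
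$$\Phi_{k+1}\le\Phi_k+\eta v(b_k)+CLT_k.\tag{13}$$
The normalization of $h$ gives $\Phi_0=F(x_0)$ and $\Phi_K\ge\inf F$.

Take the ranking associated with $b_k$, and put $c_k=\pi_\prec^\top w\in[\min_iw_i,\max_iw_i]$. By Cauchy–Schwarz, $\|\sum_iq_{\prec,i}\nabla F_i-\nabla F\|\le\chi_*\zeta$ at every point. Hence
$$-v(b_k)\ge c_k(\phi_k^2-\chi_*\zeta\phi_k)\ge\frac{c_k}2(\phi_k^2-\chi_*^2\zeta^2).$$

Sum (13) and use (12). Since $c_k\ge1/2$ and $\chi_*^2\le m$, taking $\eta L$ small enough gives
$$\frac{\sum_{k<K}c_k\phi_k^2}{\sum_{k<K}c_k}\le\chi_*^2\zeta^2+C\Big(\frac\Delta{\eta K}+L\eta\zeta^2\Big).$$
Both upper bounds follow.

**(3) Lower bound.** We may assume $\chi_*\zeta>0$. Take a maximizing ranking, with vectors $\pi$ and $q$, and set
$$s=\frac{\zeta\sqrt m}L\,\frac{q-\mathbf 1/m}{\|q-\mathbf 1/m\|},\qquad R=\|s\|_\infty,\qquad F_i(x)=\frac L2(x-s_i)^2+3LR^2\operatorname{rank}(i).$$
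Then $F'(x)=Lx$, and the heterogeneity is $\zeta^2$. Start at $x_0=q^\top s=\chi_*\zeta/L$.

For $\eta L\le p/(2m)$, each update is a convex combination of the models and $s_i$. The iterates stay in $[-R,R]$, so the losses always induce the chosen ranking. Also $\|G_k\|\le2m\zeta$, so Lemma 10 gives $\varrho_k\le C\eta\zeta$.

Put $y_k=\pi^\top X_k$ and $t=\eta L\,\pi^\top w$. Then $y_{k+1}=y_k-t(q^\top X_k-x_0)$, and therefore
$$|y_{k+1}-x_0|\le(1-t)|y_k-x_0|+t\varrho_k.$$
By induction $|y_k-x_0|\le C\eta\zeta$. Since $|\bar x_k-y_k|\le\varrho_k$, we conclude that $|F'(\bar x_k)|\ge(\chi_*-CL\eta)\zeta$. ∎

## Appendix F. Proof for Theorem 7

Put $\phi_{k,i}=\|\nabla F(x_{k,i})\|$, and let $\Gamma_{k,i}=f_{k,i}-F(x^N_{k,i})\ge0$ be the advantage of the loss leader. Define
$$\mathcal H=\sum_{k\le K}\sum_i\mathbb E\phi_{k,i}^2,\qquad \mathcal N=\sum_{k<K}\sum_i\mathbb E\phi_{k,i},\qquad \mathcal R=\sum_{k\le K}\sum_i\mathbb E|R_{k,i}|.$$

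**(1) Descent.** Let $\widehat P_k$ be the mixing matrix obtained by making every worker its own loss leader. It depends only on $k$ and the current graph. With $Q_k=\mathbb E\widehat P_k$, Lemma 11 gives
$$\mathbb Ef_{k+1,i}\le(Q_k\mathbb Ef_k)_i-\omega_N\mathbb E\Gamma_{k,i}-\frac\eta2\mathbb E\phi_{k,i}^2+\mathbb E|R_{k,i}|.$$

We weight these inequalities by an absolute probability sequence (see [16]). Set $\pi_{K+m}=\mathbf 1/m$ and $\pi_k^\top=\pi_{k+1}^\top Q_k$. By independence and Lemma 10(a), every product of $m-1$ consecutive matrices $Q_k$ has entries at least $\beta^2$. Thus the smallest and largest entries $\pi_-,\pi_+$ of $\pi_0,\dots,\pi_{K+1}$ satisfy $\beta^2\le\pi_-\le\pi_+\le1$.

Multiplying by $\pi_{k+1,i}$ and summing over $i$ and $k\le K$ gives
$$\frac\eta2\mathcal H+\omega_N\sum_{k\le K}\sum_i\mathbb E\Gamma_{k,i}\le\frac{\Delta+\pi_+\mathcal R}{\pi_-}.\tag{14}$$

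**(2) Noise creates an advantage.** If $Y$ has mean zero and $y$ is a constant, then
$$\mathbb E|y+Y|\ge\max\{|y|,\ \mathbb E|Y|-|y|\}\ge\tfrac12\mathbb E|Y|.$$
Fix $i\ne j$. Condition on the history before iteration $k$, its graph, and $g_{k,j}$. This determines $P_k$, because the leaders are selected by exact values. Lemma 11, condition (5) and $w_{k,i}\ge1/2$ now give
$$\mathbb E|f_{k+1,i}-f_{k+1,j}|\ge\frac{\eta\sigma_0}4\mathbb E\phi_{k,i}-\mathbb E|R_{k,i}|-\mathbb E|R_{k,j}|.$$

The off-diagonal row sums of $W^{(k+1)}$ are at most $1/2$. Hence
$$\Gamma_{k+1,i}\ge2\sum_{j\ne i}W^{(k+1)}_{ij}(f_{k+1,i}-f_{k+1,j})_+.$$
Summing over $i$ and using symmetry,
$$\sum_i\Gamma_{k+1,i}\ge\sum_i\sum_{j\ne i}W^{(k+1)}_{ij}|f_{k+1,i}-f_{k+1,j}|.$$
The matrix $W^{(k+1)}$ is independent of $f_{k+1}$, and its expected off-diagonal row sums lie in $[\nu,1/2]$. Therefore
$$\sum_i\mathbb E\Gamma_{k+1,i}\ge\frac{\nu\eta\sigma_0}4\sum_i\mathbb E\phi_{k,i}-\sum_i\mathbb E|R_{k,i}|.$$

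Substituting into (14) yields
$$\frac\eta2\mathcal H+\frac\eta4\omega_N\nu\sigma_0\,\mathcal N\le\frac\Delta{\pi_-}+\Big(1+\frac{\pi_+}{\pi_-}\Big)\mathcal R.\tag{15}$$

**(3) The remainder.** Lemmas 10 and 11 give $\mathcal R\le CL\eta^2(\mathcal H+m(K+1)\sigma^2)$. For $\eta L\le1/C$, the resulting multiple of $\mathcal H$ on the right of (15) is at most $\eta\mathcal H/4$. Absorbing it proves (6).

For $\eta\asymp K^{-1/2}$, inequality (6) and Lemma 10 give $\frac1K\sum_{k<K}\mathbb E\varrho_k^2=O(1/K)$. The two statements about $\bar x_k$ follow from $\|\nabla F(\bar x_k)\|\le\phi_{k,i}+L\varrho_k$.

**(4) Explicit constants.** If every worker is its own degree leader, then $\widehat P_k=M_k$, so $\pi_-=\pi_+=1/m$. When $\epsilon\le a$,
$$\sum_{i,j}(P_k)_{ij}\|x_{k,j}-x_{k,i}\|^2\le(2+2\epsilon/a)\mathcal E_k\le4\mathcal E_k.$$
Lemma 11 and Lemma 9, applied with horizon $K+1$, give
$$\mathcal R\le L\eta^2\big(73\mathcal H/p+25m(K+1)\sigma^2\big).$$
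For $\eta L\le p/600$, inequality (15) becomes
$$\frac\eta4(\mathcal H+\omega_N\nu\sigma_0\,\mathcal N)\le m\Delta+50L\eta^2m(K+1)\sigma^2.$$
Divide by $\eta mK/4$ and use $K+1\le2K$. ∎

## Appendix G. Proof for Proposition 8

Take $F(x)=\mu x^2/2$ with $0<\mu\le L$, the starting point $x_0=\sqrt{2\Delta/\mu}$, and independent $N(0,\sigma^2)$ gradient noise. Then $\bar x_k$ is Gaussian, with
$$\mathbb E\bar x_k=(1-\eta\mu)^kx_0,\qquad \operatorname{Var}\bar x_k=\frac{\eta^2\sigma^2}m\sum_{j<k}(1-\eta\mu)^{2j}.$$

First choose $\mu=\min\{L,1/(2\eta K)\}$. For $k<K$ we have $\mathbb E\bar x_k\ge x_0/2$, so $\mathbb E|F'(\bar x_k)|\ge\sqrt{\mu\Delta/2}$. This proves the claim if $\mu=L$. Otherwise $\eta LK>1/2$, and the bound equals $\frac12\sqrt{\Delta/(\eta K)}$.

In that case, consider also $\mu=L$. For $k\ge K/2$, at least $1/(4\eta L)$ indices $j<k$ satisfy $j\le1/(2\eta L)$. Each contributes at least $1/4$ to the sum in the variance. Thus $\operatorname{Var}\bar x_k\ge\eta\sigma^2/(16mL)$, and the averaged expected gradient norm is at least $c\sqrt{L\eta\sigma^2/m}$.

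The larger of the two bounds is at least their geometric mean, which is a universal constant times $(L\Delta\sigma^2/(mK))^{1/4}$. ∎
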